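# The Price of Preference Feedback in Multi-Objective Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In preferential multi-objective Bayesian optimization, a decision-maker compares designs on each of $m$ latent objectives, and the goal is the Pareto front. Designs on the front can be far apart in every objective, so comparisons between them saturate. Standard analyses pay for saturation with a factor $\kappa\approx e^{2/\lambda}$, where $\lambda$ is the noise level. We show that an additive $\log\kappa$ suffices.

We assume a finite design space, a known kernel, fixed $m$, and pairwise logistic feedback with known $\lambda$. We find an $\varepsilon$-Pareto set with $\tilde O(d(1+\lambda^2/\varepsilon^2)+\Lambda)$ queries, where $d$ is the effective dimension of the kernel. Under a Gaussian process prior, $\Lambda=1/(\lambda+\varepsilon)$ and the bound holds in expectation. For objectives in the unit ball of a reproducing kernel Hilbert space (RKHS), $\Lambda=\min\{1/\lambda,d/\varepsilon\}$. Up to logarithmic factors, both values of $\Lambda$ are necessary for some kernels. In the RKHS model, the term $d\lambda^2/\varepsilon^2$ is necessary for every kernel, up to rescaling $\varepsilon$. For RKHS objectives and worst-case kernels of a given rank, we determine the minimax cost of finding the Pareto set and of attaining its hypervolume, up to logarithmic factors and under a mild condition on the parameters.

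## 1 Introduction

Preferential Bayesian optimization (PBO) searches for good designs using only a decision-maker's (DM's) comparisons. Astudillo et al. (2024) extended it to several objectives. They introduced dueling scalarized Thompson sampling (DSTS), studied its asymptotic consistency on finite design spaces, and left rates and other sampling policies open. We address the question behind both: how many comparisons does a Pareto front cost?

The difficulty is saturation. If two designs differ by much more than the noise level $\lambda$, the DM's answer says almost nothing about the size of the difference. Guarantees for logistic feedback therefore involve $\kappa$, the inverse of the smallest slope of the link, which is exponential in $1/\lambda$. Small $\lambda$ is the relevant case. For example, the simulated DM of Astudillo et al. errs only 20% of the time when both designs lie in the top 1%.

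With one objective, a good algorithm eventually compares only near-optimal designs, and these are nearly tied. With several objectives, the front can span the whole range of each one, so this argument is unavailable. Indeed, identifying the maximizer of a single Chebyshev scalarization can take $e^{\Omega(1/\lambda)}$ queries (Proposition 1).

The Pareto set is nevertheless cheap. In the setting of Section 3, our contributions are these.

- We introduce *ladder sampling*. For every kernel, it finds an $\varepsilon$-Pareto set with the number of queries that a standard design needs under numerical feedback, plus $\tilde O(1/\lambda)$. This holds for Gaussian priors and for RKHS objectives (Theorems 1 and 2).
- We prove that the leading term is necessary for every kernel in the RKHS model, and that the additive term is necessary for some kernels in each model (Theorems 3–5).
- For RKHS objectives and worst-case kernels of a given rank, we obtain minimax rates up to logarithms. For hypervolume, the additive price is raised to the power $m-1$. The rates also show that a noiseless DM can be polynomially more expensive than a moderately noisy one (Theorem 4).

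## 2 Related work

### 2.1 Preference-based optimization

For one RKHS objective, the regret bound of Pásztor et al. (2024) carries a factor $\kappa^2$. Kayal et al. (2025) remove it for large horizons, and Ben Yahmed et al. (2026) confine $\kappa$ to a lower-order term. Both rely on near-optimal designs being nearly tied.

Jamieson and Nowak (2011) rank embedded objects with few comparisons on average over rankings. Kane et al. (2017) and Cohen-Addad et al. (2025) classify and optimize with exact comparisons by inferring unasked answers. Ge et al. (2024) observe that logistic noise carries numerical information that exact comparisons lack. Choosing comparisons by posterior uncertainty is also well established (Houlsby et al., 2011).

### 2.2 Multi-objective optimization

With observable objectives, Pareto set identification is studied by Auer et al. (2016) and Zuluaga et al. (2016), and hypervolume regret by Golovin and Zhang (2020).

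The closest results to ours identify Pareto sets from per-objective comparisons among unrelated designs. Shan et al. (2026) use the logistic model. Their bound is linear in the number of designs, carries a factor $\kappa^2$, and is minimax optimal for fixed $\kappa$. Cheng et al. (2026) assume no latent utilities, and their bound is also at least linear in the number of designs. Our bounds depend on that number only through logarithms and the effective dimension, and they are uniform as $\kappa\to\infty$.

## 3 Problem setting

**Preferences.** The design space $\mathbb X$ has $K\ge2$ elements. There are $m\ge2$ latent objectives $f_1,\dots,f_m:\mathbb X\to\mathbb R$. For a pair $z=(x,x')$ and any function $g$ on $\mathbb X$, write $g(z)=g(x,x')=g(x)-g(x')$.

**Goal.** A set $S\subseteq\mathbb X$ is an *$\varepsilon$-Pareto set* if both of the following hold.

1. For every $x\in\mathbb X$, some $y\in S$ has $f_j(y)\ge f_j(x)-\varepsilon$ for all $j$.
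2. No $y\in S$ and $x\in\mathbb X$ have $f_j(x)>f_j(y)+\varepsilon$ for all $j$.

The *Pareto task* is to output such a set. The hypervolume $\mathrm{HV}(S)$ is the volume of $\bigcup_{x\in S}\prod_j[-1,f_j(x)]$. The *hypervolume task* is to make the set $S$ of designs shown to the DM satisfy $\mathrm{HV}(S)\ge \mathrm{HV}(\mathbb X)-\varepsilon$. The hypervolume of the shown designs is the performance metric of Astudillo et al.

**Feedback.** A query is a pair $z=(x,x')$. For each $j$, the DM prefers $x$ with probability $\sigma(f_j(z)/\lambda)$, where $\sigma(t)=1/(1+e^{-t})$. Given $f$, all noise is independent. The level $\lambda>0$ is known and may be arbitrarily small. For objectives with values in $[-1,1]$, the saturation constant is $\kappa=1/\sigma'(2/\lambda)$.

As a benchmark, *numerical feedback* returns each $f_j(z)$ plus independent $N(0,\lambda^2)$ noise.

Throughout, $\varepsilon,\delta\in(0,1/4]$, and constants may depend on $m$. The notation $\tilde O$ hides powers of $\log(K/(\varepsilon\delta))$. It hides no dependence on $\lambda$.

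## 4 Ladder sampling

### 4.1 Probabilistic model

The known kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where the features are finite-dimensional and $\|\phi(x)\|\le1$. Every kernel on $\mathbb X$ with $k(x,x)\le 1$ has this form. We consider two models.

- **Model G.** $f_j=\mu_j+\langle\theta_j,\phi\rangle$, with known means $|\mu_j|\le1$ and independent $\theta_j\sim N(0,I)$. Probabilities include the draw of $f$.
- **Model R.** $f_j=\langle\theta_j,\phi\rangle$ for fixed unknown $\|\theta_j\|\le1$. These functions form the unit ball of the RKHS.

The *effective dimension* $d(\varepsilon)$ is the least dimension of a subspace that lies within distance $\varepsilon$ of every difference $\phi(z)$. It is at most the rank of $k$. On subsets of $[0,1]^D$, standard interpolation bounds give $d(\varepsilon)=O(\varepsilon^{-D/\nu})$ for the Matérn-$\nu$ kernel and a polylogarithmic bound for the squared exponential kernel (Wendland, 2005).

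### 4.2 Sampling policy

Call $u:\mathbb X\to\mathbb Z$ an *$\varepsilon$-ranking* of a function $f$ if $u(x)\ge u(x')$ implies $f(x)\ge f(x')-\varepsilon$. We compute a ranking $u_j$ of each objective in a separate run, using only that run's answers about that objective. We then output one design for each coordinatewise maximal vector $(u_1(x),\dots,u_m(x))$. In this subsection, $f$ denotes a single objective.

**Tests.** A test repeats a query $z$ and computes the logit $t$ of the winning frequency, clipped to $[-13,13]$. The test is *correct* if $t$ is within $1/2$ of the similarly clipped value of $f(z)/\lambda$. The clipped logit is Lipschitz, so by Hoeffding's inequality $O(\log(1/\delta'))$ repetitions make a test correct with probability $1-\delta'$. Orient $z$ so that $t\ge0$. A correct test certifies the following.

| Outcome | Condition | Certificate |
|---|---|---|
| tie | $t\le 3/2$ | $\lvert f(z)\rvert\le2\lambda$ |
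| narrow | $3/2<t\le12$ | $\lambda<f(z)\le13\lambda$ |
| wide | $t>12$ | $f(z)>11\lambda$ |

**Ladders.** A ladder is a list of designs $a_1,\dots,a_L$, called *rungs*. It starts with one arbitrary design. An *attempt to insert* $x$ is a binary search with at most $1+\log_2K$ tests. It either stops at a tie, leaving the ladder unchanged, or adds $x$ at the position found.

Each *gap* $(a_{i+1},a_i)$ has therefore been tested and is labeled narrow or wide. If all tests are correct, $f$ rises by more than $\lambda$ across each gap. This is the source of the term $1/\lambda$. Only the rungs need to be sorted explicitly, and the kernel attaches the remaining designs to them.

**Policy G.** The policy has a resolution $h>0$. Let $\bar f(z)$ and $s(z)$ be the current posterior mean and standard deviation of $f(z)$. Call $z$ *contested* if
$$s(z)>h\quad\text{and}\quad|\bar f(z)|\le13\lambda+s(z)/20 .$$
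Repeat the first of these steps that applies.

1. If some pair is contested, ask it once.
2. If some $x$ has $|\bar f(x,a)|>4\lambda+h$ for every rung $a$, attempt to insert $x$.
3. Stop. Attach each $x$ to a rung $a$ with $|\bar f(x,a)|\le4\lambda+h$, with offset $\bar f(x,a)$. Estimate the narrow gaps by $\bar f$.

**Policy R.** For a list $Z$ of pairs, put $V_Z=h^2I+\sum_{z\in Z}\phi(z)\phi(z)^\top$. Say that $Z$ *spans* $z$ if $\phi(z)^\top V_Z^{-1}\phi(z)\le1/2$. Say that $x$ is *pinned* to a rung $a$ if $|g(x,a)|\le h$ for every $g$ in the unit ball that is nondecreasing along the ladder.

Start with $Z$ empty and $U=\mathbb X$. Perform $1+\lfloor\log_2K\rfloor$ rounds, stopping early if $U$ is empty. Each round has two steps.

1. Repeat the following $n$ times. Draw $x$ uniformly from $U$. If $x$ is pinned to no rung, attempt to insert it. If the attempt ends in a tie with $a$, and $Z$ does not span $(x,a)$, append $(x,a)$ to $Z$.
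2. Estimate $\hat f$ from fresh queries on $Z$, as in Lemma 6. Remove from $U$ each $x$ that can be attached to a rung $a$ in one of two ways:
   - $x$ is pinned to $a$. The offset is $0$.
   - $Z$ spans $(x,a)$ and $|\hat f(x,a)|\le2\lambda+h$. The offset is $\hat f(x,a)$.

Finally, build a new list by appending narrow gaps that it does not yet span, until it spans them all. Estimate the narrow gaps by Lemma 6.

For both policies, offsets are clipped to $[-4\lambda,4\lambda]$, and Lemma 2 converts the result into a ranking. Appendix A gives the parameters, including a cap on the attempts of Policy G.

### 4.3 Theoretical analysis

We begin with the upper bounds. All proofs are in Appendix A.

**Theorem 1.** *In Model G, let $d=1+d(c\varepsilon/\log(K/\delta))$ for a suitable constant $c>0$. Policy G returns an $\varepsilon$-Pareto set $S$ with probability at least $1-\delta$. Its number of queries $N$ and its output satisfy*
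$$\mathbf E N=\tilde O\Big(d\Big(1+\frac{\lambda^2}{\varepsilon^2}\Big)+\frac1{\lambda+\varepsilon}\Big),\qquad \mathbf E|S|=\tilde O\big(\varepsilon^{-(m-1)}\big).$$

**Theorem 2.** *In Model R, let $d=1+d(\varepsilon/44)$ and $\Lambda=\min\{1/\lambda,d/\varepsilon\}$. Policy R uses*
$$N=\tilde O\Big(d\Big(1+\frac{\lambda^2}{\varepsilon^2}\Big)+\Lambda\Big)$$
*queries. With probability at least $1-\delta$, it returns an $\varepsilon$-Pareto set of size $\tilde O((1/\varepsilon+\Lambda)^{m-1})$.*

Showing the elements of $S$ takes at most $|S|$ further queries. By Lemma 1, the remaining hypervolume gap is at most $m\varepsilon(1+\|f\|_\infty)^{m-1}$. In Model G, the term $1/(\lambda+\varepsilon)$ is then absorbed by $\varepsilon^{-(m-1)}$, so saturation does not appear in the hypervolume bound at all.

The next result holds for each kernel separately.

**Theorem 3.** *Fix any $\mathbb X$ and kernel. Suppose an algorithm uses at most $N$ queries and solves the Pareto task with probability $0.9$ for every $f$ in Model R. Then*
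$$N\ge \frac{d(3\varepsilon)\,\lambda^2}{200\,m\,\varepsilon^2}.$$
*The same holds with numerical feedback.*

When $\lambda\ge\varepsilon^{2/3}$, the bound of Theorem 2 is $\tilde O(d\lambda^2/\varepsilon^2)$. In this range Policy R is thus optimal for every kernel with $d(3\varepsilon)\ge1$, up to logarithms and a constant rescaling of $\varepsilon$. For smaller $\lambda$, the additive term can dominate.

**Theorem 4.** *There is a constant $C$ with the following property. Let $p\ge2$, $\lambda\le1$ and $\ell=\log_2(p/\varepsilon)$, and suppose $\min\{p,1/\varepsilon\}\ge\ell^C$. Put*
$$N_0=p(1+\lambda^2/\varepsilon^2),\qquad \Lambda=\min\{1/\lambda,\ p/\varepsilon\}.$$
*Consider the least query budget that gives success probability $0.9$ in Model R, in the worst case over objectives, kernels of rank at most $p$, and design spaces with $K\le(p/\varepsilon)^m$. Up to powers of $\ell$, this budget is as follows.*

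| Task | Numerical feedback | Preference feedback |
|---|---|---|
| Pareto | $N_0$ | $N_0+\Lambda$ |
| Hypervolume | $N_0+\varepsilon^{-(m-1)}$ | $N_0+\varepsilon^{-(m-1)}+\Lambda^{m-1}$ |

The cost is not monotone in the noise. For polylogarithmic $p$, the Pareto task costs about $\varepsilon^{-1}$ queries as $\lambda\to0$, but only about $\varepsilon^{-2/3}$ at $\lambda=\varepsilon^{2/3}$.

The additive term of Theorem 1 is also necessary, even for kernels of very small rank.

**Theorem 5.** *There are constants $c,\delta_0>0$ such that the following holds whenever $\tau=\lambda+\varepsilon\le c$. There is an instance of Model G with $K\le1/\tau$ and rank $O(\log^3(1/\tau))$ on which every algorithm that solves the Pareto task with probability $1-\delta_0$ has $\mathbf EN\ge c/(\tau\log^2(1/\tau))$.*

Finally, we explain why our policies avoid scalarizations. DSTS samples maximizers of $\min_j w_jf_j(x)+\rho\sum_jw_jf_j(x)$, with $\rho\ge0$. Such a maximizer depends on the sizes of saturated differences.

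**Proposition 1.** *In Model R with $m=K=2$ and orthonormal features, identifying the maximizer for $w=(1/2,1/2)$ with probability $0.9$ requires $e^{1/(4\lambda)}/5$ queries in the worst case. This holds even if the two scalarized values differ by at least $1/8$.*

## 5 Conclusion

In the worst case, saturation has a different price for each of three natural targets. It costs a power of $\kappa$ for a scalarized optimum, at most an additive $\log^{m-1}\kappa$ for hypervolume, and at most an additive $\log\kappa$ for the Pareto set. For RKHS objectives the last two prices are attained, up to logarithmic factors, when $1/\lambda\le p/\varepsilon$.

Our results have limits. They require a known kernel and noise level, Policy G uses exact posterior moments, and the constants are large. We do not establish a rate for DSTS itself. Particular kernels may admit a smaller additive term, and particular Gaussian priors may admit a smaller leading term.

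## A Proofs of theoretical results

### A.1 From ladders to Pareto sets

The first lemma is the grid argument of Papadimitriou and Yannakakis (2000), applied to rankings.

**Lemma 1.** *If each $u_j$ is an $\varepsilon$-ranking of $f_j$, then the output $S$ is an $\varepsilon$-Pareto set. For any $u_j$, we have $|S|\le\prod_{j<m}|u_j(\mathbb X)|$. Every $\varepsilon$-Pareto set has hypervolume gap at most $m\varepsilon(1+\|f\|_\infty)^{m-1}$.*

*Proof.* Each $u(x)$ lies below a maximal vector, which gives condition 1. If $f_j(x)>f_j(y)+\varepsilon$ for all $j$, then $u_j(x)>u_j(y)$ for all $j$, so $y\notin S$. This gives condition 2. Distinct maximal vectors differ in their first $m-1$ coordinates, which bounds $|S|$.

Take a point of the region measured by $\mathrm{HV}(\mathbb X)$ whose coordinates are all at least $-1+\varepsilon$. Subtracting $\varepsilon$ from each coordinate moves it into the region measured by $\mathrm{HV}(S)$. The remaining points lie in $m$ slabs, each of volume at most $\varepsilon(1+\|f\|_\infty)^{m-1}$. ∎

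From here through Section A.3, $f$ is a single objective and $R=\max f-\min f$.

**Lemma 2.** *Suppose all tests are correct and each narrow gap is known to within $\eta$. Suppose each $x$ has a known rung $a(x)$ and offset $o(x)\in[-4\lambda,4\lambda]$ with $|f(x,a(x))-o(x)|\le\eta$. Then we can compute an $11\eta$-ranking. It takes at most $L$ values if $\lambda\le\eta$, and at most $4R/\eta+4$ values otherwise.*

*Proof.* If $\lambda\le\eta$, then $|f(x,a(x))|\le5\eta$, so the index of $a(x)$ is a $10\eta$-ranking.

Now let $\lambda>\eta$. Give each wide gap the length $11\lambda$. Give each narrow gap the larger of $\lambda$ and its estimate, which is still within $\eta$ of the truth. Let $v(x)$ be $o(x)$ plus the total length of the gaps below $a(x)$, and put $u=\lfloor v/\eta\rfloor$.

Suppose $u(x)\ge u(x')$. Let $t=f(a(x),a(x'))$, and let $\hat t$ be the corresponding signed sum of lengths. Then
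$$f(x,x')\ge t+o(x)-o(x')-2\eta,\qquad \hat t+o(x)-o(x')>-\eta .$$
If $t\ge8\lambda$, the first inequality gives $f(x,x')\ge-2\eta$. Otherwise, either $0\le t<8\lambda$ or $-9\lambda<\hat t<0$. In both cases the two rungs are separated by at most eight gaps, none of them wide. Hence $|t-\hat t|\le8\eta$, and $f(x,x')\ge-11\eta$.

Each length is at most twice the true gap, and $|o(x)|\le R+\eta$. Thus $v$ takes values in $[-R-\eta,3R+\eta]$, which gives the count. ∎

### A.2 Proof of Theorem 1

At every stage, the posterior density of $\theta$ is proportional to $e^{-\|\theta\|^2/2}$ times a log-concave function. Its covariance is therefore at most $I$ (Brascamp and Lieb, 1976), and its linear images are log-concave. We use three facts from Section 5 of Lovász and Vempala (2007).

- **(F1)** A log-concave density in dimension one or two, with mean zero and identity covariance, is at least $2^{-16}$ on the ball of radius $1/9$ about the origin.
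- **(F2)** A real log-concave $T$ satisfies $\mathbf P(|T-\mathbf ET|>t\,\mathrm{sd}(T))\le e^{1-t}$.
- **(F3)** It also satisfies $\mathbf P(T\ge\mathbf ET)\ge1/e$.

Replace $\delta$ by $\delta/(7m)$, and set $h=\varepsilon/(231\log(2eK/\delta))$. The next proof uses the log-determinant of a posterior covariance as a potential, following Hamidi and Bayati (2023).

**Lemma 3.** *For an absolute constant $c_0\in(0,1]$, the expected number of queries in step 1 of Policy G is*
$$O\big(d(c_0h/2)\,(1+\lambda^2/h^2)\log(1+h^{-2})\big).$$

*Proof.* Condition on a history at which a contested pair $z$ is asked. Write $T=f(z)$, $s=s(z)$, $\rho=\min\{1,s/\lambda\}$ and $\pi(t)=\sigma(t/\lambda)$. Let $Y\in\{0,1\}$ be the answer, and put
$$w=\mathrm{Cov}(\theta,Y)=\mathrm{Cov}(\theta,\pi(T)).$$
Since $\mathrm{Cov}(\theta)\preceq I$, and $\pi$ is bounded by one and $1/(4\lambda)$-Lipschitz, we have $\|w\|\le\mathrm{sd}(\pi(T))\le\rho$.

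Because $z$ is contested, some $t_0$ has $|t_0|\le13\lambda$ and $|t_0-\mathbf ET|\le s/20$. By (F1), each of the two intervals $t_0\pm[s/40,s/20]$ has probability at least $2^{-16}/40$. Moreover,
$$\pi(t_0+s/40)-\pi(t_0-s/40)\ge\sigma'(14)\rho/40 .$$
Let $T'$ be an independent copy of $T$. Since $\pi$ is increasing, there is an absolute $c_0\in(0,1]$ with
$$\langle w,\phi(z)\rangle=\tfrac12\mathbf E\big[(T-T')(\pi(T)-\pi(T'))\big]\ge c_0s\rho .$$

Let $P$ be the orthogonal projection onto a fixed subspace attaining $d(c_0h/2)$. Let $\Sigma$ be the posterior covariance of $P\theta$ on that subspace. Put $W=h^2I+\Sigma$ and $\alpha=P\phi(z)$. Since $s>h$,
$$\langle w,\alpha\rangle\ge c_0s\rho/2,\qquad \alpha^\top W\alpha\le4h^2+(s+h)^2\le8s^2 .$$

Define $\Phi=\log\det(I+\Sigma/h^2)$, which lies in $[0,\,d(c_0h/2)\log(1+h^{-2})]$. Let $\Sigma_+$ and $\Phi_+$ be the values after the answer. The law of total covariance gives
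$$\Sigma-\mathbf E\Sigma_+=(Pw)(Pw)^\top/\mathrm{Var}(Y).$$
By concavity of $\log\det$, the bound $\mathrm{Var}(Y)\le1$, and Cauchy–Schwarz,
$$\Phi-\mathbf E\Phi_+\ge(Pw)^\top W^{-1}Pw\ge\frac{\langle w,\alpha\rangle^2}{\alpha^\top W\alpha}\ge\frac{c_0^2}{32}\min\Big\{1,\frac{h^2}{\lambda^2}\Big\}.$$
Every other query has $\mathbf E\Sigma_+\preceq\Sigma$, and hence $\mathbf E\Phi_+\le\Phi$. Summing the expected decrements proves the lemma. ∎

Put $\tau=4\lambda+h$ and $\bar R=2+2\sqrt{2\log(2K/\delta)}$. Standard Gaussian bounds give $\mathbf ER\le\bar R$ and $\mathbf P(R>\bar R)\le\delta$.

By (F1), there is an absolute $c_1\in(0,1]$ such that every density in (F1) gives mass at least $c_1$ to the ball of radius $1/40$. Set
$$A=(2+2\bar R/\tau)/c_1,\qquad A'=\lceil A/\delta\rceil .$$
The policy gives up, returning a constant ranking, after $A'$ attempts. We run each test with error probability $\delta/(A'^2(1+\log_2K))$. The probability that some test is incorrect is then at most $\delta/A'$.

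**Lemma 4.** *The expected number of attempts is at most $A$.*

*Proof.* Condition on a history at which an attempt on $x$ begins. No pair is contested, and $|\bar f(x,a)|>\tau>h$ for every rung $a$. Hence $s(x,a)\le20|\bar f(x,a)|$ for every rung.

Let $i$ be the largest index with $\bar f(a_i)<\bar f(x)$, or $0$ if there is none. Consider $T_1=f(x,a_i)$ and $T_2=f(a_{i+1},x)$, omitting either one if its rung does not exist. Their means exceed $\tau$.

Unless they are constant, they are an affine image of a log-concave vector $\xi$ of dimension at most two, with mean zero and identity covariance. We have $|T_l-\mathbf ET_l|\le\mathrm{sd}(T_l)\|\xi\|$. With probability at least $c_1$, $\|\xi\|\le1/40$, and then each $T_l\ge\mathbf ET_l/2>\tau/2$. Call the attempt *lucky* if each $T_l$ exceeds $\tau/2$.

Suppose all tests are correct. The ladder is then sorted, so a lucky $x$ differs in value from every rung by more than $\tau/2>2\lambda$. It cannot tie, and it becomes a rung. There are therefore at most $1+2R/\tau$ lucky attempts. If some test is incorrect, there are at most $A'$. Thus
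$$c_1\,\mathbf E[\text{attempts}]\le\mathbf E[\text{lucky attempts}]\le1+2\bar R/\tau+\delta\le c_1A .\qquad∎$$

*Proof of Theorem 1.* Each attempt uses $\tilde O(1)$ queries, so Lemmas 3 and 4 give the bound on $\mathbf EN$. By Markov's inequality, the policy gives up with probability at most $\delta$.

Suppose it stops in step 3. No pair is contested, so $s(x,a(x))\le20h$ for every $x$.

By Markov's inequality again, outside an event of probability $e\delta$, the final posterior gives probability less than $1/e$ to some test being incorrect. Each narrow gap $z$ then satisfies $|f(z)|\le13\lambda$ with posterior probability above $1-1/e$. Applying (F3) to $\pm f(z)$ gives $|\bar f(z)|\le13\lambda$. Since $z$ is not contested, $s(z)\le h$.

Apply (F2) to these at most $2K$ pairs. With posterior probability at least $1-\delta$, each is within $20h\log(2eK/\delta)$ of its mean. Clipping moves an offset by at most $h$. Hence, when all tests are correct, Lemma 2 applies with $\eta=\varepsilon/11$.

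If $\lambda>\eta$ and the computed ranking has more than $4\bar R/\eta+4$ values, replace it by a constant. When Lemma 2 applies, this happens only if $R>\bar R$. The run therefore fails with probability at most $(4+e)\delta\le7\delta$.

If $\lambda\le\eta$, the ranking has at most $L$ values, and $\mathbf EL\le1+A$. In both cases it has $\tilde O(1/\varepsilon)$ values in expectation. The $m$ runs are independent, so Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

Set $h=\varepsilon/22$, so that $d=1+d(h/2)$.

**Lemma 5.** *There is $\Gamma=O(d\log(1/h))$ such that any list in which no pair is spanned by its predecessors has length at most $\Gamma$.*

*Proof.* Let the list $Z$ have length $t$. Each pair multiplies $\det V_Z$ by more than $3/2$. Split the feature space into a subspace attaining $d(h/2)$ and its orthogonal complement. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Apply the AM–GM inequality to the first block and $\log\det(I+B)\le\operatorname{tr}B$ to the second. This gives
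$$t\log\tfrac32\le\log\det(V_Z/h^2)\le d\log\Big(1+\frac{4t}{dh^2}\Big)+\frac t4 .$$
Since $\log(3/2)>1/4$, the claim follows. ∎

The next estimator truncates the classical unbiased estimator of a log-probability (DeGroot, 1959). See Chayti et al. (2026) for unbiased gap estimation from comparisons.

**Lemma 6.** *Let $Z$ contain at most $\Gamma$ pairs, each with $|f(z)|\le13\lambda$. Up to powers of $\log(K/(h\delta'))$, $\Gamma(1+\lambda^2/h^2)$ fresh queries yield an estimate $\hat f$ with the following property. With probability $1-\delta'$, we have $|\hat f(z)-f(z)|\le h$ for every $z$ spanned by $Z$.*

*Proof.* Ask $z\in Z$ a total of $J$ times, obtaining $Y_1,\dots,Y_J\in\{0,1\}$, and form
$$W=\lambda\sum_{r=1}^J\frac1r\Big(\prod_{i\le r}Y_i-\prod_{i\le r}(1-Y_i)\Big).$$
Then $|W|\le\lambda(1+\log J)$. With $\pi=\sigma(f(z)/\lambda)$, we have
$$\lambda\sum_{r\ge1}\frac{\pi^r-(1-\pi)^r}{r}=f(z).$$
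By the mean value theorem, the $r$-th term has absolute value at most $\lambda|2\pi-1|\sigma(13)^{r-1}$. Also $\lambda|2\pi-1|\le|f(z)|/2\le1$. So $J=O(\log(\Gamma/h))$ makes the bias of $W$ at most $h/(10\sqrt\Gamma)$.

For each entry $z$ of $Z$, let $y_z$ be the average of $\lceil C(\lambda/h)^2(1+\log J)^2\log(K/\delta')\rceil$ independent copies of $W$. Put $\hat\theta=V_Z^{-1}\sum_{z\in Z}y_z\phi(z)$ and $\hat f=\langle\hat\theta,\phi\rangle$. For a spanned pair $z$,
$$\hat f(z)-f(z)=-h^2\phi(z)^\top V_Z^{-1}\theta+\sum_{z'\in Z}w_{z'}\big(y_{z'}-f(z')\big),$$
where $w_{z'}=\phi(z)^\top V_Z^{-1}\phi(z')$ and $\sum w_{z'}^2\le1/2$.

The first term is at most $h/\sqrt2$ in absolute value. The biases contribute at most $h/10$. For large $C$, Hoeffding's inequality bounds the centered part by $h/10$, simultaneously for the at most $K^2$ spanned pairs, with probability $1-\delta'$. These three bounds sum to less than $h$. ∎

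The next lemma controls the ladder even as $\lambda\to0$. Its last paragraph adapts the pigeonhole argument of Russo and Van Roy (2013).

**Lemma 7.** *Let $B=2(1+\log_2K)$. If all tests are correct, then*
$$L\le\bar L:=1+\min\{2/\lambda,\ \Gamma\lceil B/h\rceil\}.$$

*Proof.* Each gap exceeds $\lambda$ and $R\le2$, which gives the first bound.

For the second, list the rungs as $x_0,\dots,x_{L-1}$ in order of insertion. The *weight* of an interval between two rungs is the number of gaps of the final ladder that it contains. For $i\ge1$, let $z_i$ join $x_i$ to a neighbor it had when it was inserted. If it had two, choose an interval of smaller weight.

Suppose $z_i$ and $z_{i'}$, with $i<i'$, contain a common final gap. Then $x_{i'}$ split a gap contained in $z_i$, so $z_{i'}$ has at most half the weight of $z_i$. Hence each final gap lies in at most $1+\log_2K$ of these intervals. The same holds for each gap of an intermediate ladder, since it contains a final gap.

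The design $x_i$ was not pinned when it was inserted. So some $g_i$ in the unit ball is nondecreasing along the ladder formed by $x_0,\dots,x_{i-1}$ and has $|g_i(z_i)|>h$. Its increments along that ladder are nonnegative and sum to at most $2$. Therefore
$$\sum_{l<i}|g_i(z_l)|\le B .$$

Distribute $z_1,z_2,\dots$ in order among $\lceil B/h\rceil$ lists. Append $z_i$ to a list $Z'$ with $\sum_{z\in Z'}|g_i(z)|\le h$, which exists by the last display. If $Z'$ spanned $z_i$, Cauchy–Schwarz would give
$$g_i(z_i)^2\le\tfrac12\Big(h^2+\sum_{z\in Z'}g_i(z)^2\Big)\le h^2,$$
a contradiction. By Lemma 5, each list has at most $\Gamma$ entries. ∎

*Proof of Theorem 2.* We use the sampling-and-halving scheme of Kane et al. (2017). Put
$$H=2+\lfloor\log_2K\rfloor,\qquad \delta'=\frac{\delta}{3mH},\qquad n=\big\lceil8(\bar L+\Gamma+\log(1/\delta'))\big\rceil .$$
Run each test with error probability $\delta'/(nH)$. A run has at most $nH^2$ tests and $H$ calls to Lemma 6, which gives the query bound.

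Call $x$ *ready* if it is pinned to a rung, or if some rung $a$ has $|f(x,a)|\le2\lambda$ and $Z$ spans $(x,a)$. A ready design stays ready as the ladder and $Z$ grow. When tests are correct, drawing a design that is not ready enlarges the ladder or $Z$. By Lemmas 5 and 7, this happens at most $\bar L+\Gamma$ times.

Within a round, let $I_t=1$ if the $t$-th draw is not ready, or if at least half of $U$ is already ready. Otherwise let $I_t=0$. Then $\mathbf P(I_t=1\mid\text{past})\ge1/2$. So $\sum_tI_t>n/4>\bar L+\Gamma$, except with probability $e^{-n/8}\le\delta'$. On this event, with correct tests, at least half of $U$ is ready after step 1.

Correct tests ensure that Lemma 6 applies, conditionally on the past. When its conclusion holds, step 2 removes every ready design. Thus $|U|$ at least halves in each round, and $U$ is empty at the end.

Since $f$ lies in the unit ball and increases along the ladder, every offset is accurate to within $h$ before clipping, and to within $2h$ afterwards. The narrow gaps are accurate to within $h$. Lemma 2 with $\eta=2h$ gives an $\varepsilon$-ranking with $O(1/\varepsilon+\bar L)$ values. The run fails with probability at most $3H\delta'=\delta/m$. Lemma 1 completes the proof. ∎

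### A.4 Proof of Theorem 3

Let $\mathbf P_0$ be the law of the interaction when $f=0$. Let $\mathbf P_g$ be its law when every objective equals $g$. For one preference answer,
$$\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\sigma(t))\big)=\log\cosh(t/2)\le t^2/8 .$$
For one numerical answer, the corresponding divergence is $t^2/2$. With either kind of feedback, the chain rule gives
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_g)\le\frac m{2\lambda^2}\,\mathbf E_0\sum_tg(z_t)^2. \tag{1}$$

Define
$$A=\frac{25m}{\lambda^2}\,\mathbf E_0\sum_t\phi(z_t)\phi(z_t)^\top,\qquad v^2=\max_z\phi(z)^\top(I+A)^{-1}\phi(z),$$
and let $z^*$ attain the maximum.

Suppose $v>2\varepsilon$. Put $\theta=(I+A)^{-1}\phi(z^*)/v$ and $g=\langle\theta,\phi\rangle$. Then $\theta^\top(I+A)\theta=1$, so $\pm g$ lie in the unit ball. By (1) and Pinsker's inequality, $\mathbf P_g$ and $\mathbf P_{-g}$ are each within total variation distance $0.1$ of $\mathbf P_0$.

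Success under $g$ requires $\emptyset\ne S\subseteq\{g\ge\max g-\varepsilon\}$. Success under $-g$ requires $\emptyset\ne S\subseteq\{g\le\min g+\varepsilon\}$. These events are disjoint because $g(z^*)=v>2\varepsilon$. Yet each has $\mathbf P_0$-probability at least $0.8$. This contradiction shows that $v\le2\varepsilon$.

Let $E$ be the span of the eigenvectors of $A$ with eigenvalue at least one. Every pair has $\mathrm{dist}(\phi(z),E)^2\le2v^2\le9\varepsilon^2$. Therefore
$$d(3\varepsilon)\le\dim E\le2\operatorname{tr}\big(A(I+A)^{-1}\big)\le200\,mN\varepsilon^2/\lambda^2 .\qquad∎$$

### A.5 Proof of Theorem 4

We first construct a low-rank family of nearly monotone functions.

Let $M=2^r\ge4$, let $b\ge1$ be a power of two, and put $n=bM$. On $\{0,\dots,n\}$, *step* $i$ goes from $i-1$ to $i$. Divide the steps into $b$ consecutive blocks of size $M$, and let $\beta(i)$ be the block of step $i$. Within each block, label the steps bijectively by strings $\chi(i)\in\{\pm1\}^r$.

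For a block $\beta$ and a step $l$, define functions $F_\beta$ and $F^l$ that vanish at $0$ and have increments
$$F_\beta(i)-F_\beta(i-1)=\frac1{2n}+\frac{\mathbf 1\{\beta(i)=\beta\}}M,$$
$$F^l(i)-F^l(i-1)=\frac1{2n}+\frac{\mathbf 1\{\beta(i)=\beta(l)\}}M\big(r-1-\langle\chi(i),\chi(l)\rangle\big).$$
The last bracket equals $-1$ at $i=l$ and is at least $1$ elsewhere in that block.

**Lemma 8.** *There is a feature map of dimension at most $b(r+2)$, with norms at most one, for which all these functions have RKHS norm $O(\log^2n)$.*

*Proof.* Place the blocks in order at the leaves of a complete binary tree. Let $u_\beta\in\{0,1\}^{b-1}$ indicate the internal nodes that have $\beta$ in their left subtree. Let $v_\beta$ indicate those that have it in their right subtree. Then $\langle u_\beta,v_{\beta'}\rangle=\mathbf 1\{\beta<\beta'\}$.

Give position $0$ the zero feature. The feature of a position $i\ge1$ consists of $i/n$, the vector $v_{\beta(i)}$, and one slot of dimension $r+1$ for each block. Only slot $\beta(i)$ is nonzero, and it contains
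$$\frac1M\sum_{i'\le i,\ \beta(i')=\beta(i)}(1,\chi(i')).$$
The squared norm of the feature is at most $2+\log_2n$.

Each of our functions has increments of the form $1/(2n)+\mathbf 1\{\beta(i)=\beta\}(w_0+\langle w,\chi(i)\rangle)/M$, with $|w_0|\le r$ and $\|w\|^2\le r$. The labels sum to zero over a block. So the function is represented by the parameter consisting of $1/2$, the vector $w_0u_\beta$, and $(w_0,w)$ in slot $\beta$. This parameter has squared norm $O(\log^3n)$. Rescaling the features proves the lemma. ∎

*Proof of Theorem 4.*

**Upper bounds.** For preference feedback, use Theorem 2, Lemma 1 and $d(\cdot)\le p$. For numerical feedback, Lemma 5 gives a list of at most $\Gamma$ pairs that spans all pairs. Average the numerical answers on this list and apply the ridge estimate from Lemma 6. With $\tilde O(N_0)$ queries, this estimates every difference to within $h$. Then $\lfloor\hat f/h\rfloor$ is a $2h$-ranking with $O(1/\varepsilon)$ values, and Lemma 1 applies.

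It remains to prove a lower bound for each term separately.

**The term $N_0$.** Let the designs be unit vectors $x_1,\dots,x_K\in\mathbb R^p$ with pairwise inner products at most $1/2$, and let $\phi(x)=x$. In instance $i$, every objective equals $4\varepsilon\langle x_i,\cdot\rangle$. In either task, success requires the event $E_i$ that $x_i$ is shown or the output is $\{x_i\}$. Note that $\sum_i\mathbf P_0(E_i)\le2N+1$.

First take $K=p$ orthonormal vectors. Instance $i$ behaves like $f=0$ until $x_i$ is shown, so $E_i$ has the same probability under both. Hence $2N+1\ge0.9p$.

Next take $K=\lceil10p/\varepsilon^2\rceil$ unit vectors whose squared pairwise inner products are $O(\ell/p)$. Normalized random sign vectors have this property with positive probability. By (1), the divergence from $\mathbf P_0$ to instance $i$, averaged over $i$, is $O(N\varepsilon^2\ell/(p\lambda^2))$. Suppose $N\le cp\lambda^2/(\ell\varepsilon^2)$ for a small constant $c$. Then the average total variation distance is at most $0.1$, and the average of $\mathbf P_0(E_i)$ is at most $0.3$. This contradicts success with probability $0.9$.

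Both arguments apply to both kinds of feedback.

**Setup for the remaining terms.** We will always have $n\le p/\varepsilon$. Choose $G=C_1\ell^2$ to be at least $\sqrt m$ times the norm bound of Lemma 8, and put $\Delta=1/(2nG)$. For a large constant $C_2$, consider the conditions
$$b\le p/(C_2\ell),\qquad n\le1/(C_2\lambda\ell^3). \tag{2}$$
The first gives $mb(r+2)\le p$. The second gives $mNe^{-\Delta/\lambda}\le0.01$ for every $N\le(p/\varepsilon)^m$. Larger $N$ already satisfy the bounds below. An answer about a difference of size at least $\Delta$ disagrees with its sign with probability at most $e^{-\Delta/\lambda}$.

**The term $\Lambda$ for the Pareto task.** Let $M_*$ be the largest power of two with $2M_*G\varepsilon<1$. The hypothesis of the theorem ensures that $M_*\ge4$ and $p\ge C_2\ell$. Let $n$ be the largest power of two not exceeding
$$\min\{1/(C_2\lambda\ell^3),\ M_*p/(C_2\ell)\}.$$
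If this minimum is below $4$, then $\Lambda=O(\ell^3)$, and the bound $2N+1\ge0.9p$ suffices. Otherwise put $M=\min\{n,M_*\}$ and $b=n/M$. Then (2) holds, and $n\ge\Lambda/\ell^{O(1)}$.

Let $\mathbb X=\{0,\dots,n\}$. Call $l$ *interior* if steps $l-1$, $l$ and $l+1$ lie in one block $\beta$. At least $n/2$ indices are interior. For each of them, consider two instances. In both, $f_j=-F_\beta/G$ for $j\ge2$.

- If $f_1=F_\beta/G$, every other design is worse than $l$ by more than $\varepsilon$ in some objective. So $S$ must contain $l$.
- If $f_1=F^l/G$, design $l-1$ beats $l$ by more than $\varepsilon$ in every objective. So $S$ must omit $l$.

Define a *default DM* who prefers the larger index for objective 1 and the smaller index for the others. Identical designs get a fair coin. In both instances, the default answers about distinct designs are right with margin at least $\Delta$, with the sole exception of the pair $\{l-1,l\}$ in the second instance. Indeed, any longer interval that contains step $l$ also contains an adjacent step of the same block, which cancels the drop.

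Couple the real runs with the default run, and let $\mathbf P_*$ be the law of the latter. We obtain
$$\mathbf P_*(l\in S)\ge0.89,\qquad \mathbf P_*(l\notin S)+\mathbf P_*(\{l-1,l\}\text{ is asked})\ge0.89 .$$
So each such pair is asked with probability at least $0.78$. Summing over interior $l$ gives $N\ge0.39n$.

**The hypervolume terms.** Let $M$ be the largest power of two at most $c/(\varepsilon G^m)$, for a small constant $c$. Again $M\ge4$. Let $b$ be the largest power of two for which (2) holds with $n=bM$. Take $b=1$ if there is none, or if feedback is numerical. Up to powers of $\ell$, we have $n\ge1/\varepsilon+\Lambda$ for preference feedback and $n\ge1/\varepsilon$ for numerical feedback.

Let
$$\mathbb X=\Big\{i\in\{1,\dots,n\}^m:\ \sum_ji_j=n+m-1\Big\},\qquad K\ge\frac{n^{m-1}}{(m-1)!}.$$
Concatenate the features of the $m$ coordinates and divide by $\sqrt m$. For a vector of blocks $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$, the instance is $f_j(i)=F_{\beta_j}(i_j)/G$. Its *cell* is the set of designs with $\beta(i_j)=\beta_j$ for all $j$. The cells partition $\mathbb X$. At most $mb^{m-1}$ of them are nonempty, because the first $m-1$ blocks leave at most $m$ choices for the last.

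For a design $i$ in the cell, consider the box $\prod_j\big(f_j(i)-1/(MG),\,f_j(i)\big]$. A design $i'$ that dominates a point of this box has $i'_j\ge i_j$ for all $j$, and hence $i'=i$. So a successful run leaves at most $\varepsilon(MG)^m$ designs of the cell unshown.

All instances order the designs in the same way, and their nonzero differences are at least $\Delta$. If $b>1$, let $\mathbf P_*$ be the law of the run against the noiseless DM who breaks ties fairly. By (2), it is within total variation distance $0.01$ of every real run. If $b=1$, there is only one instance, and we let $\mathbf P_*$ be its law. Summing over cells,
$$\mathbf E_*[\text{unshown designs}]\le mb^{m-1}\varepsilon(MG)^m+0.11K\le cm\,n^{m-1}+0.11K\le K/2$$
for small $c$. At most $2N$ designs are shown, so $N\ge K/4$. This gives the remaining terms. ∎

### A.6 Proof of Theorem 5

Let $n=\lfloor c'/(\tau\log^2(1/\tau))\rfloor$ for a small constant $c'$, and let $\mathbb X=\{0,\dots,n\}$. Let $Q$ be the standard normal tail function. Choose $t$ with $Q(t)=1/(4n)$. For small $\tau$, we have $2\le t\le\sqrt{2\log(4n)}$. Put $\Delta=1/(2nt^2)$. For small $c'$, both $\Delta>\varepsilon$ and $\Delta\ge\lambda\log(2n)$ hold.

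Using random sign vectors, choose unit vectors $v_1,\dots,v_n$ in dimension $O(t^4\log n)=O(\log^3n)$ with pairwise inner products at most $t^{-2}$. Put $\xi_i=\langle\theta_1,v_i\rangle$, and define
$$f_1(0)=0,\qquad f_1(i)-f_1(i-1)=\frac{t+1/t-\xi_i}{2nt}.$$
Let $f_2,\dots,f_m$ be independent copies of $-f_1$. They share its kernel. All means and standard deviations are at most one in absolute value, so this is an instance of Model G.

Consider the events
$$E_+=\{\max_i\xi_i\le t\},\qquad E_-=\{\max_i\xi_i>t+2/t\}.$$
A union bound gives $\mathbf P(E_+)\ge3/4$.

Slepian's inequality (1962) states that raising the correlations of a centered Gaussian vector, with variances fixed, stochastically lowers its maximum. Compare $\xi_i$ with $t^{-1}\zeta_0+\sqrt{1-t^{-2}}\,\zeta_i$, where the $\zeta_i$ are independent standard normals. Restricting to $\zeta_0\ge0$ gives
$$\mathbf P(E_-)\ge\tfrac12\big(1-(1-Q(t+4/t))^n\big).$$
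The ratio $Q(t+4/t)/Q(t)$ is bounded below for $t\ge2$. So $\mathbf P(E_-)$ is at least an absolute positive constant.

Independently of $f_1$, with probability at least $(3/4)^{m-1}$, every increment of every other objective is at most $-\Delta$. Suppose this occurs. On $E_+$, the only $\varepsilon$-Pareto set is $\mathbb X$. On $E_-$, some design is beaten by its predecessor by more than $\varepsilon$ in every objective, so $\mathbb X$ is not an $\varepsilon$-Pareto set. Hence any output that is independent of $f$ fails with probability at least some constant $c''>0$.

Now run the algorithm against the default DM of Section A.5. This run is independent of $f$. For fixed $i<i'$, the average of $\xi_{i+1},\dots,\xi_{i'}$ has variance at most one. So $f_1(i',i)\ge\Delta$ except with probability $Q(t)$, and symmetrically for the other objectives. Each real answer to a query of the default run thus differs from the default answer with probability at most $Q(t)+e^{-\Delta/\lambda}\le1/n$.

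An algorithm limited to $N'$ queries therefore fails with probability at least $c''-mN'/n$. Truncate an arbitrary algorithm at $N'=\lfloor c''n/(2m)\rfloor$ queries, and take $\delta_0=c''/4$. If the original algorithm succeeds with probability $1-\delta_0$, it must exceed $N'$ queries with probability at least $c''/4$. Hence $\mathbf EN=\Omega(n)$. ∎

### A.7 Proof of Proposition 1

For $a\in\{0,1/4\}$, let $f(x)=(1/2,\,a)$ and $f(x')=(1/4-a,\,1/2)$. Both objectives lie in the unit ball. The scalarized maximizer is $x$ when $a=1/4$ and $x'$ when $a=0$, in each case by a margin of at least $1/8$.

In both instances, $x$ wins objective 1 and $x'$ wins objective 2, each by at least $1/4$. So both runs are within total variation distance $2Ne^{-1/(4\lambda)}$ of the same noiseless run. Their success probabilities sum to at most $1+4Ne^{-1/(4\lambda)}$. Requiring this sum to be at least $1.8$ gives the claim. ∎
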